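\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\bl}{\mathbf{l}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\tx}{\tilde{\mathbf{x}}}
\newcommand{\tq}{\tilde{\mathbf{q}}}
\newcommand{\Lt}[1]{\|#1\|_{L^2}}

\title{Asymptotic rank deficiency of Kalman error covariance matrices in
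Oseledets-regular, perfect-model linear systems: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorems of Gurumoorthy, Grudzien, Apte, Carrassi
and Jones on the Kalman filter for a linear, discrete-time system without model
noise, whose one-step propagators are bounded, invertible and satisfy the
conclusions of Oseledets' theorem. The forecast and analysis error covariances
have at least as many eigenvalues tending to zero as the system has negative
Lyapunov exponents. If the observability Gramians are uniformly positive
definite, the covariances also tend to zero on the stable backward Lyapunov
vectors. The proof subtracts the conditional expectation from the two equations
of the system and applies the Cauchy--Schwarz inequality. It needs no Riccati
equation, information filter or singular value decomposition. The autonomous
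case follows in a few lines.
\end{abstract}

\section{Introduction}

Data assimilation estimates the state of a dynamical system from partial, noisy
measurements. In the linear Gaussian case the Kalman filter
\cite{Kalman,Jazwinski} computes the conditional mean of the state and the
covariance of the error. Trevisan and her collaborators observed that, when the
model is perfect, this covariance concentrates on the unstable and neutral
directions of the dynamics. Their method of assimilation in the unstable
subspace exploits the observation \cite{TU,TP}.

Gurumoorthy, Grudzien, Apte, Carrassi and Jones \cite{GGACJ} turned it into two
theorems for linear time-varying systems: the covariances become rank deficient,
and they vanish asymptotically on the stable backward Lyapunov vectors. Their
proof quotes a uniform bound on the covariances, deduces a bound on the
propagator of the closed-loop filter, and then works with the singular vectors
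of the model propagator.

The simplest earlier proof known to us is that of Bocquet et al.\
\cite[Sections 2--4]{Bocquet}, reviewed in \cite{Review}. It also gives rates
and allows a singular initial covariance. It has four steps.
\begin{enumerate}
\item The Riccati recursion is put in symmetric form, and induction shows that
the covariance is dominated by the freely propagated initial covariance.
\item A singular value decomposition of the propagator shows that the variance
along the trailing left singular vectors is small.
\item The information form of the filter is solved, after a regularization, and
inverted to bound the covariance. This turns small variances into small columns.
\item The convergence of left singular vectors to backward Lyapunov vectors is
quoted, to transfer the conclusion to the latter.
\end{enumerate}

Our purpose is to reach the two theorems without these computations. When there
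is no model noise, the estimation error is itself a trajectory of the model.
Since conditioning does not increase mean squares, this trajectory has a bounded
initial value and outputs no larger than the observation noise. The first fact
makes its stable part decay, and the second, with observability, keeps it
bounded (Lemma~\ref{lem:error}). This replaces steps 1 and 3. An exact
orthogonality relation, proved in one line (Lemma~\ref{lem:proj}), replaces
steps 2 and 4.

Throughout, the one-step propagators are bounded and invertible.
Theorem~\ref{thm:rank} gives the rank deficiency, assuming the existence of the
forward Lyapunov exponents and no observability. Theorem~\ref{thm:null} gives
the decay on the stable backward Lyapunov vectors, assuming the conclusions of
the two-sided Oseledets theorem and uniform complete observability.
Corollary~\ref{cor:aut} is its autonomous case. These are Theorem~3.5,
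Theorem~3.7 and Corollary~4.2 of \cite{GGACJ} (numbered as in the arXiv
version), with exponential rates. The initial covariance may be singular and the
exponents may be repeated.

Two hypotheses of \cite{GGACJ} have to be made precise, because its Theorem~3.7
is false under their weakest readings (Section~\ref{sec:examples}). First,
observability is phrased there through the determinant of a Gramian. We use the
usual lower bound on the Gramian itself, which is equivalent when the Gramians
are bounded. Second, the conclusions of Oseledets' theorem do not follow from
boundedness of the propagators, so we list them as assumptions.
Remark~\ref{rem:svd} covers the form in which \cite{GGACJ} uses them.

The plan of combining a small stable variance with a uniform bound is taken from
\cite{Bocquet}, and Lemma~\ref{lem:error}(i) is a mean-square form of the free
forecast bound found there. Boundedness of the covariance under observability is
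classical \cite{DP,Jazwinski}. The identity in Lemma~\ref{lem:proj}(ii) belongs
to the standard theory of Lyapunov vectors \cite{KP,GCB}, and we prove it by the
familiar pairing of solutions with adjoint solutions. The transposed propagator
is used to control stable variances in \cite{GCB} and
\cite[Remark 3.2]{RAV}. Studying the whole estimated trajectory in place of the
Riccati recursion is customary in full information estimation; see \cite{RQM}
for a recent application to autonomous filter stability. What we contribute is
the shorter argument.

Section~\ref{sec:notation} fixes the notation. Section~\ref{sec:nonaut} treats
non-autonomous systems; the whole proof consists of Lemmas~\ref{lem:proj} and
\ref{lem:error} and one display for each theorem. Section~\ref{sec:aut}
specializes to autonomous systems, and Section~\ref{sec:disc} concludes.

\section{Notations}\label{sec:notation}

The state space is $\R^d$, and $\|\cdot\|$ denotes the Euclidean norm or the
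induced matrix norm. The eigenvalues of a symmetric matrix $Z$ are
$\lambda_1(Z)\ge\dots\ge\lambda_d(Z)$, and $Z_1\ge Z_2$ means that $Z_1-Z_2$ is
positive semidefinite. For a random vector we write
$\Lt{\bz}=(\Ex\|\bz\|^2)^{1/2}$. For a real square matrix $Z$, the space
$\mathcal{E}^1(Z)$ is spanned by the real and imaginary parts of the generalized
eigenvectors of $Z$ whose eigenvalues have modulus less than one.

\section{Non-autonomous systems}\label{sec:nonaut}

\subsection{Set up and assumptions}\label{sec:setup}

We consider the perfect-model system
\begin{equation}\label{eq:system}
\bx_n=A_n\bx_{n-1},\qquad \by_n=H_n\bx_n+\bq_n,\qquad n\ge1,
\end{equation}
with $\bx_n\in\R^d$ and $\by_n\in\R^p$. The matrices $A_n$ and $H_n$ are not
random, each $A_n$ is invertible, and $\|A_n\|\le c_A$. The vectors
$\bx_0,\bq_1,\bq_2,\dots$ are independent and Gaussian. The initial state has
covariance $\Delta_0\ge0$, and $\bq_n$ has mean zero and positive definite
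covariance $Q_n$. The propagator from time $m$ to time $k$ is
$B_{m:k}=A_k\cdots A_{m+1}$, with $B_{m:m}=I$.

The analysis and forecast error covariances are
\[
\Delta_n=\operatorname{Cov}(\bx_n\mid \by_1,\dots,\by_n),\qquad
\Sigma_n=\operatorname{Cov}(\bx_n\mid \by_1,\dots,\by_{n-1}).
\]
These are the matrices that the Kalman recursion computes, but we use only their
definition. We treat them together. For a fixed $n\ge1$, let $C_n$ be either of
them and let $Y$ be the corresponding list of observations. For a
square-integrable random vector $\bz$, put
\[
\tilde\bz=\bz-\Ex[\bz\mid Y].
\]
Conditional covariances of jointly Gaussian vectors are not random, so
\begin{equation}\label{eq:C}
C_n=\Ex\big[\tx_n\tx_n^T\big].
\end{equation}
The map $\bz\mapsto\tilde\bz$ is linear, commutes with non-random matrices, and
sends $\by_1,\dots,\by_{n-1}$ to zero. Since the conditional mean is the best
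mean-square estimate,
\begin{equation}\label{eq:contract}
\Lt{\tilde\bz}\le\Lt{\bz-\Ex\bz}.
\end{equation}

\subsection{Oseledets' theorem}

Lyapunov exponents and vectors are defined by the following two properties. In
the second, the invertible matrices $A_n$ are given for all $n\in\mathbb{Z}$.

\begin{itemize}
\item[(O1)] There are numbers $\mu_1\ge\dots\ge\mu_d$, the \emph{Lyapunov
exponents}, and a basis $\bw_1,\dots,\bw_d$ of $\R^d$ such that
\[
\lim_{n\to\infty}\tfrac1n\log\|B_{0:n}\bw_j\|=\mu_j .
\]
\item[(O2)] For each $n$, the limit
$E^b(n)=\lim_{k\to\infty}(B_{n-k:n}B_{n-k:n}^T)^{1/2k}$ exists and has
orthonormal eigenvectors $\bl^b_j(n)$ with eigenvalues $e^{\mu_j}$, the
\emph{backward Lyapunov vectors}. These vectors, and a suitable choice of the
basis in (O1), satisfy
\[
\lim_{k\to\infty}\tfrac1k\log\|B_{n-k:n}^T\,\bl^b_j(n)\|=\mu_j,\qquad
\lim_{k\to\infty}\tfrac1k\log\|B_{-k:0}^{-1}\bw_j\|=-\mu_j .
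\]
\end{itemize}

Oseledets' theorem \cite{Oseledets,Ruelle} states that (O1) and (O2) hold for
almost every $\omega$ when $A_n=A(\theta^n\omega)$, where $\theta$ is an
invertible, ergodic, measure-preserving map of a probability space and
$\log^+\|A^{\pm1}\|$ is integrable. (The $\bw_j$ form a basis adapted to the
Oseledets splitting. The assertions about $E^b(n)$ are the one-sided theorem for
$A_n^T,A_{n-1}^T,\dots$.) Whenever (O2) is assumed, $\bw_j$ denotes the basis it
provides.

As in \cite{GGACJ}, let $d_0<d$ be the number of non-negative exponents, so that
$\mu_{d_0+1}<0$, and let $L^{bs}_n=[\bl^b_{d_0+1}(n),\dots,\bl^b_d(n)]$ be the
matrix of stable backward Lyapunov vectors. Define $\Pi_n$ to be the orthogonal
projection whose kernel is spanned by
\[
B_{0:n}\bw_1,\ \dots,\ B_{0:n}\bw_{d_0}.
\]
Its rank is $d-d_0$.

\begin{lemma}\label{lem:proj}
\textup{(i)} Under \textup{(O1)},
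$\|\Pi_nB_{0:n}\|\le e^{(\mu_{d_0+1}+o(1))n}$ as $n\to\infty$.

\textup{(ii)} Under \textup{(O1)} and \textup{(O2)},
$\Pi_n=L^{bs}_n(L^{bs}_n)^T$ for every $n\ge0$.
\end{lemma}

\begin{proof}
(i) It suffices to check the bound on the fixed basis $\bw_j$. The vector
$\Pi_nB_{0:n}\bw_j$ is zero for $j\le d_0$, and its norm is at most
$\|B_{0:n}\bw_j\|$ for $j>d_0$.

(ii) Fix $n$ and $j\le d_0<i$. Since $B_{0:n}=B_{-k:n}B_{-k:0}^{-1}$ for every
$k\ge0$,
\[
\big|\bl^b_i(n)^TB_{0:n}\bw_j\big|
\le\|B_{-k:n}^T\,\bl^b_i(n)\|\,\|B_{-k:0}^{-1}\bw_j\|
=e^{(\mu_i-\mu_j+o(1))k}\longrightarrow0\qquad(k\to\infty).
\]
The left side does not depend on $k$, so it is zero. The $d-d_0$ orthonormal
columns of $L^{bs}_n$ therefore lie in the range of $\Pi_n$, and so they span
it.
\end{proof}

\subsection{Observability and the size of the error}

\begin{definition}\label{def:uco}
The system \eqref{eq:system} is \emph{uniformly completely observable} if there
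is an $\alpha>0$ such that, for all $m\ge1$,
\[
W_m:=\sum_{k=m}^{m+d-1}B_{m:k}^TH_k^TQ_k^{-1}H_kB_{m:k}\ \ge\ \alpha I .
\]
\end{definition}

The condition written in \cite{GGACJ} is $\det W_m\ge\delta>0$. If
$\|W_m\|\le\beta$, it gives $W_m\ge\delta\beta^{1-d}I$. The two conditions are
thus equivalent when the matrices $H_k^TQ_k^{-1}H_k$ are bounded, as is assumed
in \cite{Bocquet}.

\begin{lemma}\label{lem:error}
\textup{(i)} For every non-random matrix $Z$ with $d$ columns,
\[
\Lt{Z\tx_n}\le c_0\|ZB_{0:n}\|,\qquad c_0=\sqrt{\tr\Delta_0}.
\]

\textup{(ii)} If the system is uniformly completely observable and $n>d$, then
\[
\Lt{\tx_n}\le c_1,\qquad c_1=c_A^d\sqrt{dp/\alpha}.
\]
\end{lemma}

\begin{proof}
Applying $\bz\mapsto\tilde\bz$ to the two equations \eqref{eq:system} gives
\[
\tx_k=B_{m:k}\tx_m\quad(0\le m\le k),\qquad
H_k\tx_k=-\tq_k\quad(1\le k<n).
\]
Thus $Z\tx_n=ZB_{0:n}\tx_0$, and $\Lt{\tx_0}\le c_0$ by \eqref{eq:contract}.
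This proves (i). For (ii), take $m=n-d$. By the same identities and
\eqref{eq:contract},
\[
\alpha\Lt{\tx_m}^2\le\Ex\big[\tx_m^TW_m\tx_m\big]
=\sum_{k=m}^{n-1}\Lt{Q_k^{-1/2}\tq_k}^2
\le\sum_{k=m}^{n-1}\Lt{Q_k^{-1/2}\bq_k}^2=dp .
\]
Finally, $\tx_n=B_{m:n}\tx_m$ and $\|B_{m:n}\|\le c_A^d$.
\end{proof}

\subsection{Asymptotic rank deficiency}

\begin{theorem}\label{thm:rank}
Let the system of Section~\ref{sec:setup} satisfy \textup{(O1)}. Then, for
$C_n=\Delta_n$ and for $C_n=\Sigma_n$,
\[
\lambda_{d_0+1}(C_n)\le e^{(2\mu_{d_0+1}+o(1))n}.
\]
In particular, for every $\epsilon>0$ and all large $n$, each of $\Delta_n$ and
$\Sigma_n$ has at least $d-d_0$ eigenvalues in $[0,\epsilon)$.
\end{theorem}

\begin{proof}
The span of $d_0+1$ leading orthonormal eigenvectors of $C_n$ meets the range of
$\Pi_n$, of dimension $d-d_0$, in some unit vector $\bu$. By \eqref{eq:C} and
Lemma~\ref{lem:error}(i),
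\begin{equation}\label{eq:rank}
\lambda_{d_0+1}(C_n)\le\bu^TC_n\bu=\Ex\big[(\bu^T\Pi_n\tx_n)^2\big]
\le\Lt{\Pi_n\tx_n}^2\le c_0^2\|\Pi_nB_{0:n}\|^2 .
\end{equation}
Now apply Lemma~\ref{lem:proj}(i).
\end{proof}

\subsection{Null space characterization}

\begin{theorem}\label{thm:null}
Let the system of Section~\ref{sec:setup} satisfy \textup{(O1)} and
\textup{(O2)}, and let it be uniformly completely observable in the sense of
Definition~\ref{def:uco}. Then
\[
\lim_{n\to\infty}\big\|\Delta_nL^{bs}_n(L^{bs}_n)^T\big\|
=\lim_{n\to\infty}\big\|\Sigma_nL^{bs}_n(L^{bs}_n)^T\big\|=0,
\]
and both norms are at most $e^{(\mu_{d_0+1}+o(1))n}$.
\end{theorem}

\begin{proof}
For $n>d$, equation \eqref{eq:C}, the Cauchy--Schwarz inequality and
Lemma~\ref{lem:error} give
\begin{equation}\label{eq:null}
\|C_n\Pi_n\|=\big\|\Ex\big[\tx_n(\Pi_n\tx_n)^T\big]\big\|
\le\Lt{\tx_n}\,\Lt{\Pi_n\tx_n}\le c_0c_1\|\Pi_nB_{0:n}\| .
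\end{equation}
Now apply both parts of Lemma~\ref{lem:proj}.
\end{proof}

This completes the proof of the two main theorems. We add two complements.

\begin{remark}\label{rem:svd}
In \cite[Section 3.2]{GGACJ}, Oseledets' theorem is used in the following form.
The $(d_0+1)$-st singular value $s_n$ of $B_{0:n}$ tends to zero, and
$\|P_n-\widehat P_n\|\to0$, where $P_n=L^{bs}_n(L^{bs}_n)^T$ and $\widehat P_n$
is the orthogonal projection onto the last $d-d_0$ left singular vectors of
$B_{0:n}$. If these facts are assumed in place of (O1) and (O2), the two limits
in Theorem~\ref{thm:null} still hold, and Lemma~\ref{lem:proj} is not needed.
Indeed $\|\widehat P_nB_{0:n}\|=s_n$, so Lemma~\ref{lem:error} and the first
inequality of \eqref{eq:null}, with $P_n$ in place of $\Pi_n$, give
\[
\|C_nP_n\|\le c_1\Lt{P_n\tx_n}
\le c_1\big(c_0s_n+c_1\|P_n-\widehat P_n\|\big)\longrightarrow0 .
\]
\end{remark}

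\begin{corollary}\label{cor:nongauss}
Replace Gaussianity and independence by the assumption that $\bx_0$ has
covariance $\Delta_0$ and that each $\bq_n$ has mean zero and positive definite
covariance $Q_n$. Let $C_n$ be the conditional covariance $\Delta_n$ or
$\Sigma_n$, which is now random. Then, almost surely,
$\lambda_{d_0+1}(C_n)\to0$ under the other hypotheses of
Theorem~\ref{thm:rank}, and $\|C_nL^{bs}_n(L^{bs}_n)^T\|\to0$ under the other
hypotheses of Theorem~\ref{thm:null}.
\end{corollary}

\begin{proof}
Lemma~\ref{lem:error} uses neither Gaussianity nor independence. With
$C_n=\Ex[\tx_n\tx_n^T\mid Y]$, the arguments for \eqref{eq:rank} and
\eqref{eq:null} give
\[
\lambda_{d_0+1}(C_n)\le\tr(\Pi_nC_n\Pi_n)=\Ex\big[\|\Pi_n\tx_n\|^2\mid Y\big],
\qquad
\|C_n\Pi_n\|\le\Ex\big[\|\tx_n\|\,\|\Pi_n\tx_n\|\mid Y\big].
\]
By Lemmas~\ref{lem:proj} and \ref{lem:error}, the expectations of the right
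sides are summable in $n$. Non-negative random variables with summable
expectations tend to zero almost surely.
\end{proof}

\subsection{Two examples}\label{sec:examples}

The examples below account for our reading of the hypotheses. They play no part
in the proofs. In both we use the Gaussian regression formula, valid for
invertible $\Delta_0$:
\[
\Delta_n=B_{0:n}G_n^{-1}B_{0:n}^T,\qquad
G_n=\Delta_0^{-1}+\sum_{k=1}^nB_{0:k}^TH_k^TQ_k^{-1}H_kB_{0:k}.
\]

\begin{example}[A bound on the determinant alone is not enough]
Take
\[
A_n=\diag(1,4,\tfrac12),\quad H_n=\diag(1,8^{-n},8^{-n}),\quad
Q_n=\diag(8^{-4n},1,1),\quad
\Delta_0^{-1}=\begin{pmatrix}1&0&0\\0&2&1\\0&1&2\end{pmatrix}.
\]
These matrices are bounded, (O1) and (O2) hold, and
$\det W_m\ge\det(H_m^TQ_m^{-1}H_m)=1$. The matrix $G_n$ is block diagonal, with
lower block $\left(\begin{smallmatrix}a_n&1\\1&b_n\end{smallmatrix}\right)$,
where $2\le a_n,b_n\le3$. Hence
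$|(\Delta_n)_{23}|=2^n/(a_nb_n-1)\to\infty$, although the third coordinate
vector is the stable backward Lyapunov vector.
\end{example}

\begin{example}[Separate forward and backward limits are not enough]
Take $A_n=\diag(\frac12,2)$ for $n\le0$ and $A_n=\diag(2,\frac12)$ for $n\ge1$,
with $H_n=Q_n=\Delta_0=I$. The system is uniformly completely observable, (O1)
holds with exponents $\pm\log2$, and $E^b(n)=\diag(\frac12,2)$ has the matching
eigenvalues. The stable backward Lyapunov vector is the first coordinate vector,
yet $(\Delta_n)_{11}=4^n/\sum_{k=0}^n4^k\to\frac34$. Some link between past and
future, such as the last limit in (O2) or the alignment in
Remark~\ref{rem:svd}, is therefore needed.
\end{example}

\section{Autonomous linear dynamical systems}\label{sec:aut}

A constant invertible matrix $A$ is the case of Oseledets' theorem in which the
probability space is a single point, so (O1) and (O2) hold automatically. The
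matrices $H_n$ and $Q_n$ may still depend on $n$.

\begin{corollary}\label{cor:aut}
Let the system of Section~\ref{sec:setup} have $A_n\equiv A$ and be uniformly
completely observable. Then the stable backward Lyapunov vectors span
$\mathcal{E}^1(A^T)$. If $\Pi$ is the orthogonal projection onto this space,
then $\|\Delta_n\Pi\|$ and $\|\Sigma_n\Pi\|$ tend to zero exponentially.
\end{corollary}

\begin{proof}
Write $\R^d=\mathcal{U}\oplus\mathcal{E}^1(A)$, where $\mathcal{U}$ is the
invariant subspace of $A$ belonging to the eigenvalues of modulus at least one.
A vector with a non-zero component in $\mathcal{E}^1(A)$ grows exponentially
under $A^{-k}$, so $\bw_j\in\mathcal{U}$ for $j\le d_0$. A vector with a
non-zero component in $\mathcal{U}$ does not decay exponentially under $A^k$, so
$\bw_j\in\mathcal{E}^1(A)$ for $j>d_0$. Hence $\bw_1,\dots,\bw_{d_0}$ span
$\mathcal{U}$, and the kernel of $\Pi_n$ is $A^n\mathcal{U}=\mathcal{U}$.
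Generalized eigenvectors of $A$ and $A^T$ for different eigenvalues annihilate
each other, so $\mathcal{U}^\perp=\mathcal{E}^1(A^T)$ and $\Pi_n=\Pi$.
Lemma~\ref{lem:proj}(ii) and Theorem~\ref{thm:null} finish the proof.
\end{proof}

\section{Discussion}\label{sec:disc}

Each hypothesis has one role in the argument. The absence of model noise makes
the error a trajectory of the model. The negative exponents make its component
in the range of $\Pi_n$ decay. Observability keeps the whole error bounded,
which is needed only to control the correlations between that component and the
others. The backward limits serve only to identify the range of $\Pi_n$ with the
span of the stable backward Lyapunov vectors.

The estimates are upper bounds. They do not describe the covariance on the
unstable-neutral subspace, nor do they show that it forgets $\Delta_0$. Those
questions call for the finer analysis in \cite[Section 5]{Bocquet}. With model
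noise the stable variances need not vanish \cite{GCB}. For nonlinear dynamics,
conditional expectation no longer commutes with the propagator, and the argument
does not apply.

\end{document}
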